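\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}

\def\back{\noindent\kern-5mm}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbb R}}
\def\bQ{{\mathbb Q}}
\def\mA{{\mathcal A}}
\def\mF{{\mathcal F}}
\def\mG{{\mathcal G}}
\def\mS{{\mathcal S}}
\def\one{{\mathbf 1}}
\def\eqd{\stackrel{d}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A coupling proof for the Negri--Nishiyama goodness of fit test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the limit theorem of Negri and Nishiyama for the score marked empirical process of an ergodic diffusion. After stopping, the process is turned into an exactly Gaussian one by adding a small noise. This yields weak convergence in the uniform norm in one step, with no martingale central limit theorem, no chaining for martingales and no tightness criterion. The argument covers every countable class of integrands for which the Gaussian limit is tight. It follows that the test is asymptotically distribution free. The test is also shown to be consistent against every alternative drift that differs from the null one on a set of positive measure.
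\end{abstract}

\noindent
{\bf Key words:} asymptotically distribution free test, coupling, local time, marked empirical process.

\noindent
{\bf 2020 MSC:} 60F17; 60J60; 62M02.

\section{Introduction}
Suppose that an ergodic solution of $\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t$ is observed on $[0,T]$, with $\sigma$ known. To test the hypothesis $S=S_0$, Negri and Nishiyama (2009) adapted an idea of Koul and Stute (1999) and took the supremum norm of the {\it score marked empirical process}
\begin{equation}
V_T(x)=\frac1{\sqrt T}\int_0^T\one_{(-\infty,x]}(X_t)\,(\de X_t-S_0(X_t)\de t).
\label{score}
\end{equation}
They showed that this test is asymptotically distribution free and consistent. Both facts rest on their uniform central limit theorem for the integrals $T^{-1/2}\int_0^T\psi(X_t)\de W_t$, where $\psi$ runs over a class with finite entropy integral. We give a simpler proof of that theorem and of its two consequences, under hypotheses no stronger than theirs.

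The original proof obtains the finite dimensional limits from the ergodic theorem and the central limit theorem for stochastic integrals. It then obtains tightness from a bound on local time of Van der Vaart and Van Zanten (2005) and the maximal inequality of Nishiyama (1999), which is proved by chaining. For empirical processes of diffusions, Van der Vaart and Van Zanten (2005) dispense with entropy conditions, at the price of the theory of majorizing measures. Other distribution free tests are studied by Kutoyants (2010). Tsukuda and Nishiyama (2020) treat marked empirical processes in an $L^2$ space, whose topology is too weak for the supremum statistic.

Our argument runs as follows. The brackets of all the integrals are determined by one random function, the density $\lambda_T$ of the occupation measure with respect to the invariant law. With high probability $\lambda_T/T$ lies below a {\it nonrandom} function $q$ whose integral is close to one. We add a Gaussian noise with the missing intensity $q-\lambda_T/T$, and the sum is exactly Gaussian. Since $\lambda_T/T$ has integral one, the added noise is small, and the theorem follows. The proof uses only It\^o calculus and the textbook facts recalled in Section \ref{prel}. In particular, the estimate on local time is proved here.

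The device of adding the missing variance is not new. It is classical in the martingale central limit theorem; see Mourrat (2013) for references, and Cattaneo, Masini and Underwood (2022) for a version in $\bR^d$ that stops at an enlarged covariance matrix. The exact identity for continuous martingales in $\bR^d$ is due to Maurey and appears in the proof of Proposition 9 of Eldan and Lehec (2014). In a related construction, A\"{\i}d\'ekon, Hu and Shi (2020) obtain an exact white noise from the occupation formula. Our contribution is the observation that, with a suitable $q$, Maurey's identity proves the functional limit theorem directly. We have not seen it used in this way.

Section \ref{prel} fixes the model. The general limit theorem occupies Section \ref{limit}. It is applied to the null hypothesis in Section \ref{test}, and Section \ref{cons} deals with alternatives.

\section{Preliminaries}
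\label{prel}
Let $(\Omega,\mA,\{\mA_t\},\bP)$ be a stochastic basis satisfying the usual conditions. It carries a Wiener process $W$ and an adapted regular diffusion $X$, with arbitrary initial law, whose paths stay in an open interval $I$. No relation between $X$ and $W$ is needed before Section \ref{test}. We assume that the speed measure $m$ is finite and put $\mu=m/m(I)$. Then $\mu$ charges every open subinterval, and the scale function $p$ is a homeomorphism of $I$ onto $\bR$. We use two standard facts.

{\it Brownian local time} (Revuz and Yor, 1999, Chapter VI). The local time $L_s(y)$ of a standard Brownian motion $\beta$ is jointly continuous, nondecreasing in $s$ and compactly supported in $y$, and $L_s(0)\to\infty$ as $s\to\infty$. For each $T>0$ the field $TL_{s/T^2}(y/T)$ has the same law as $L_s(y)$.

{\it Time change} (Rogers and Williams, 2000, V.47 and V.49). Put $y(x)=p(x)-p(X_0)$. If $p$ is suitably normalized, then on an extension of the space $y(X_t)=\beta_{\gamma_t}$, where $\beta$ is independent of $X_0$ and $\gamma$ is the inverse of the continuous, strictly increasing, unbounded function $s\mapsto\int_I L_s(y(x))\mu(\de x)$. Moreover $\lambda_t(x)=L_{\gamma_t}(y(x))$ satisfies the occupation formula
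\begin{equation}
\int_0^t h(X_s)\,\de s=\int_I h\,\lambda_t\,\de\mu\qquad\text{for all Borel }h\ge0.
\label{occ}
\end{equation}

Thus $\lambda_t$ is continuous with compact support in $I$, and $\int\lambda_t\,\de\mu=t$. The map $t\mapsto\lambda_t$ starts at $0$, is nondecreasing, and is continuous for the uniform norm. It is adapted, because \eqref{occ} determines $\lambda_t$ from the path up to time $t$.

In the testing problem $I=\bR$ and $X$ solves
\begin{equation}
\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t,
\label{sde}
\end{equation}
where $\sigma^2$ is positive, continuous and bounded. As in Negri and Nishiyama (2009), $\mS_\sigma$ is the class of locally bounded Borel drifts $S$ such that $xS(x)+\sigma(x)^2\le A(1+x^2)$ for some $A$, $p(\pm\infty)=\pm\infty$, and $m$ is finite. For such $S$ the equation has a unique weak solution. It is a diffusion of the above kind, and $\mu$ has the positive continuous density
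$$
f_S(x)=\frac{\rm const}{\sigma(x)^2}\exp\left\{2\int_0^x\frac{S(v)}{\sigma(v)^2}\de v\right\}.
$$

\section{A limit theorem}
\label{limit}
Let $\mF\subset L^2(\mu)$ be countable, let $\rho$ be the $L^2(\mu)$ distance, and let $N(\epsilon,\mF,\rho)$ be the covering numbers. For $\psi\in L^2(\mu)$ put
$$
M_t(\psi)=\int_0^t\psi(X_s)\,\de W_s,\qquad V_T(\psi)=\frac{M_T(\psi)}{\sqrt T}.
$$
The integral exists by \eqref{occ}, and $\langle M(\psi)\rangle_t=\int\psi^2\lambda_t\,\de\mu$.

For a bounded Borel function $r\ge0$ on $I$, let $\Gamma_r$ be a centered Gaussian process with covariance $\int\psi\varphi\,r\,\de\mu$, and write $\Gamma=\Gamma_1$. It can be realized, linearly in $\psi$, as
\begin{equation}
\Gamma_r(\psi)=\sum_k\zeta_k\int\psi\sqrt r\,e_k\,\de\mu,
\label{series}
\end{equation}
with $(e_k)$ an orthonormal basis of $L^2(\mu)$ and $(\zeta_k)$ independent standard normal variables. Comparing covariances gives
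\begin{equation}
\Gamma_{r_1}+\Gamma_{r_2}'\eqd\Gamma_{r_1+r_2}\qquad\text{if the two summands are independent.}
\label{add}
\end{equation}

For $z:\mF\to\bR$ write
$$
\|z\|=\sup_{\psi\in\mF}|z(\psi)|,\qquad
w_\delta(z)=\sup_{\psi,\varphi\in\mF,\ \rho(\psi,\varphi)\le\delta}|z(\psi)-z(\varphi)|.
$$
Our hypothesis concerns the limit process alone.

\medskip
$\mG$. {\em The space $(\mF,\rho)$ is totally bounded, and $\omega(\delta):=\bE\,w_\delta(\Gamma)\to0$ as $\delta\to0$.}
\medskip

This is the usual way of expressing that $\Gamma$ is a tight element of $\ell^\infty(\mF)$. Under $\mG$, the uniformly continuous functions on $\mF$ form a separable closed subspace $U$ of $\ell^\infty(\mF)$. As $\mF$ is countable, $U$ is a measurable subset of $\bR^{\mF}$ and its Borel $\sigma$-field is generated by the coordinates. So finite dimensional distributions determine both whether a process lies in $U$ almost surely and its law there.

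\begin{theorem}
\label{main}
Under $\mG$, the processes $V_T$ and $\Gamma$ lie in $U$ almost surely, and $V_T\Rightarrow\Gamma$ in $U$, hence in $\ell^\infty(\mF)$, as $T\to\infty$. Condition $\mG$ holds whenever $\int_0^1\sqrt{\log N(\epsilon,\mF,\rho)}\,\de\epsilon<\infty$.
\end{theorem}

This contains Theorem 2 of Negri and Nishiyama (2009), whose semimetric is a constant multiple of $\rho$.

The first lemma will provide the function $q$. Its statement is known, and the use of Brownian scaling for such estimates is not ours either; see Van Zanten (2003) and Van der Vaart and Van Zanten (2005, Section 4).

\begin{lemma}
\label{loc}
As $T\to\infty$, we have $\sup_I\lambda_T/T=O_\bP(1)$, and $\sup_J|\lambda_T/T-1|\to0$ in probability for each compact $J\subset I$.
\end{lemma}
\begin{proof}
By scaling, the random function $\lambda_T/T$ has the same law as
$$
u_T(x)=L_{\theta_T}\big(y(x)/T\big),\qquad\text{where $\theta_T$ is defined by }\int u_T\,\de\mu=1.
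$$
Fix $X_0$ and the path of $L$, and choose $s$ with $L_s(0)>1$. By bounded convergence $\int L_s(y(x)/T)\mu(\de x)\to L_s(0)$. Hence, for large $T$, we have $\theta_T\le s$ and $u_T\le\max_yL_s(y)$. Since $L$ is uniformly continuous on $[0,s]\times\bR$, the difference $u_T-L_{\theta_T}(0)$ tends to $0$ uniformly on compact sets. Integrating it against $\mu$ gives $L_{\theta_T}(0)\to1$. So, almost surely, $\limsup_T\sup_Iu_T<\infty$ and $u_T\to1$ uniformly on compact sets. Both assertions follow.
\end{proof}

The second lemma is Maurey's identity in our setting. Fix $T>0$ and a nonrandom Borel function $q$ with $1\le q\le K$, where $K$ is a constant. The process $\sup_I\lambda_t/q$ is adapted, continuous and nondecreasing. Therefore
$$
\tau=T\wedge\inf\{t:\ \sup\nolimits_I\lambda_t/q>T\}
$$
is a stopping time, $\lambda_\tau\le Tq$, and $\tau=T$ on the event $\{\lambda_T\le Tq\}$. Let $R$ be given by \eqref{series} with the random function
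$$
r=q-\lambda_\tau/T\in[0,K],
$$
the $\zeta_k$ being taken independent of $\mA$ on a product extension. Given $\mA$, the process $R$ has the law of $\Gamma_r$.

\begin{lemma}
\label{exact}
The process $Z=T^{-1/2}M_\tau+R$ has the same law as $\Gamma_q$.
\end{lemma}
\begin{proof}
Let $\psi\in L^2(\mu)$, and put $Y_t=T^{-1/2}M_{t\wedge\tau}(\psi)$ and $v=\int\psi^2q\,\de\mu$. Then $\langle Y\rangle_T=v-\int\psi^2r\,\de\mu\le v$. So the local martingale $\exp(iY+\frac12\langle Y\rangle)$ is bounded and has mean one. Conditioning on $\mA$, we get
$$
\bE\,e^{iZ(\psi)}=\bE\exp\Big(iY_T-\frac12\int\psi^2r\,\de\mu\Big)
=e^{-v/2}\,\bE\exp\Big(iY_T+\frac12\langle Y\rangle_T\Big)=e^{-v/2}.
$$
By linearity in $\psi$, this identifies all finite dimensional distributions.
\end{proof}

The third lemma says that a noise of small total intensity is small. Let
$$
\Delta_K(\epsilon)=\sup\Big\{\bE\|\Gamma_r\|:\ r\text{ nonrandom},\ 0\le r\le K,\ \int r\,\de\mu\le\epsilon\Big\}.
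$$

\begin{lemma}
\label{small}
Under $\mG$, each $\Gamma_r$ lies in $U$ almost surely, and $\Delta_K(\epsilon)\to0$ as $\epsilon\to0$ for every $K$.
\end{lemma}
\begin{proof}
Let $0\le r\le K$. Jensen's inequality and \eqref{add} give
$$
\bE\,w_\delta(\Gamma_r)\le\bE\,w_\delta(\Gamma_r+\Gamma'_{K-r})=\sqrt K\,\omega(\delta),
$$
so $\Gamma_r\in U$ almost surely. If $\mF_\delta$ is a finite $\delta$-net in $\mF$, then
$$
\bE\|\Gamma_r\|\le\sqrt K\,\omega(\delta)+\sum_{\varphi\in\mF_\delta}\Big(\int\varphi^2r\,\de\mu\Big)^{1/2}.
$$
When $\int r\,\de\mu\le\epsilon$, each integral is at most $a\epsilon+K\int_{\{\varphi^2>a\}}\varphi^2\de\mu$, for any $a>0$. Let $\epsilon\to0$, then $a\to\infty$, then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On the event $E_T=\{\lambda_T\le Tq\}$ we have $V_T=Z-R$. Both $Z$ and $R$ lie in $U$ almost surely, by Lemmas \ref{exact} and \ref{small} (for $R$, condition on $\mA$). Taking $q\equiv K$ and letting $K\to\infty$ shows that $V_T\in U$ almost surely.

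Now fix $\eta>0$. By Lemma \ref{loc} there is $K\ge2$ such that
$$
\limsup_{T\to\infty}\bP(\sup\nolimits_I\lambda_T>KT)\le\eta.
$$
Given $\epsilon\in(0,1)$, choose a compact $J\subset I$ with $K\mu(I\setminus J)\le\epsilon/2$, and put
$$
q=1+\epsilon/2\ \text{ on }J,\qquad q=K\ \text{ on }I\setminus J.
$$
Then $\int(q-1)\de\mu\le\epsilon$, and $\limsup_T\bP(E_T^c)\le\eta$ by Lemma \ref{loc}. On $E_T$ we have $r=q-\lambda_T/T$, and so $\int r\,\de\mu=\int(q-1)\de\mu\le\epsilon$.

Let $h:U\to[0,1]$ be $1$-Lipschitz. By Lemma \ref{exact},
$$
|\bE h(V_T)-\bE h(\Gamma_q)|\le\bE|h(V_T)-h(Z)|
\le\bP(E_T^c)+\bE\big(\|R\|\one_{E_T}\big),
$$
and the last term is at most $\Delta_K(\epsilon)$, by conditioning on $\mA$. By \eqref{add},
$$
|\bE h(\Gamma_q)-\bE h(\Gamma)|\le\bE\|\Gamma_{q-1}\|\le\Delta_K(\epsilon).
$$
Hence $\limsup_T|\bE h(V_T)-\bE h(\Gamma)|\le\eta+2\Delta_K(\epsilon)$. Letting $\epsilon\to0$ and then $\eta\to0$ proves that $V_T\Rightarrow\Gamma$.

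The last sentence of the theorem is the criterion of Dudley (1967). It involves $\Gamma$ only and is not needed for the test, but we recall its proof. Let $N_k=N(2^{-k},\mF,\rho)<\infty$, and let $\pi_k$ map each $\psi\in\mF$ to one of $N_k$ centers within distance $2^{-k}$. If $\rho(\psi,\varphi)\le2^{-n}$, write
$$
\psi-\varphi=(\pi_n\psi-\pi_n\varphi)+\sum_{k>n}(\pi_k\psi-\pi_{k-1}\psi)-\sum_{k>n}(\pi_k\varphi-\pi_{k-1}\varphi).
$$
Each term of index $k\ge n$ has norm at most $3\cdot2^{-k}$ and at most $N_k^2$ possible values. The largest modulus of $j$ centered normal variables of variance at most $b^2$ has mean at most $b\sqrt{2\log(2j)}$. Thus $\omega(2^{-n})\le6\sum_{k\ge n}2^{-k}\sqrt{2\log(2N_k^2)}$, which tends to $0$ when the entropy integral is finite.
\end{proof}

\section{Goodness of fit test}
\label{test}
Let $X$ solve \eqref{sde}, and consider the hypothesis $H_0:S=S_0$ for a given $S_0\in\mS_\sigma$. Let $B$ be a standard Brownian motion, and put
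$$
G(x)=\int_{-\infty}^x\sigma(v)^2f_{S_0}(v)\,\de v,\qquad g=\sqrt{G(\infty)}\in(0,\infty).
$$
For $\alpha\in(0,1)$ define $c_\alpha$ by $\bP(\sup_{0\le t\le1}|B(t)|>c_\alpha)=\alpha$. With $V_T(x)$ as in \eqref{score}, the test of Negri and Nishiyama is
$$
\phi_T^*=\one\Big\{\sup_{x\in\bR}|V_T(x)|>g\,c_\alpha\Big\}.
$$

\begin{theorem}
\label{null}
Under $H_0$, the process \eqref{score} has a version in the space $C_B(\bR)$ of bounded continuous functions, and $V_T\Rightarrow B\circ G$ for the uniform norm. Consequently
$$
\frac1g\sup_{x\in\bR}|V_T(x)|\Rightarrow\sup_{0\le t\le1}|B(t)|
\qquad\text{and}\qquad\bE_{S_0}\phi_T^*\to\alpha.
$$
\end{theorem}
\begin{proof}
Put $\psi_x=\sigma\one_{(-\infty,x]}$ and $\mF=\{\psi_x:x\in\bQ\}$. Under $H_0$ we have $V_T(x)=V_T(\psi_x)$ and $\rho(\psi_x,\psi_{x'})^2=|G(x)-G(x')|$, and we may take $\Gamma(\psi_x)=B(G(x))$. The class is totally bounded because $G$ is bounded. Also $\omega(\delta)\to0$ by dominated convergence, since $B$ is uniformly continuous on $[0,g^2]$ and $\sup_{[0,g^2]}|B|$ is integrable. So Theorem \ref{main} applies.

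As $G$ is continuous, each $z\in U$ extends from $\bQ$ to a unique element of $C_B(\bR)$, and this extension is an isometry. The extension of $V_T$ is a version of \eqref{score}, because \eqref{score} is continuous in probability: indeed
$$
\langle M(\psi_x-\psi_{x'})\rangle_T\le|G(x)-G(x')|\,\sup\lambda_T.
$$
This proves the first assertion. The others follow from the continuous mapping theorem, Brownian scaling, and the fact that $\sup_{[0,1]}|B|$ has no atoms.
\end{proof}

For this class even Lemma \ref{small} is immediate. The process $\Gamma_r(\psi_x)$ has the law of $B(\int_{-\infty}^x\sigma^2r\,\de\mu)$, so Doob's inequality gives $\Delta_K(\epsilon)\le2\sqrt\epsilon\,\sup|\sigma|$.

\section{Consistency of the test}
\label{cons}
Theorem 3 of Negri and Nishiyama (2009) gives consistency against $S_1\in\mS_\sigma$ when $\int_{-\infty}^x(S_0-S_1)f_{S_1}\,\de v\ne0$ for some $x$. That condition implies the hypothesis of the next theorem. A single increment of $V_T$ is enough for the proof, so no uniform law of large numbers and no integrability at infinity are required.

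\begin{theorem}
Let $S_0,S_1\in\mS_\sigma$ differ on a set of positive Lebesgue measure. Then $\bE_{S_1}\phi_T^*\to1$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Let $X$ have drift $S_1$, and put $d=(S_1-S_0)f_{S_1}$. This function is locally integrable and is not almost everywhere zero, so $D=\int_a^bd(v)\,\de v\ne0$ for some finite $a<b$. By \eqref{occ},
$$
V_T(x)=\frac{M_T(\psi_x)}{\sqrt T}+\frac1{\sqrt T}\int_{-\infty}^xd(v)\lambda_T(v)\,\de v.
$$
The first term has a version in $C_B(\bR)$, by Theorem \ref{null} applied to $S_1$. The second lies in $C_B(\bR)$ because $\lambda_T$ is bounded with compact support. Now
$$
\frac{V_T(b)-V_T(a)}{\sqrt T}=\frac{M_T(\psi_b-\psi_a)}{T}+\int_a^bd(v)\frac{\lambda_T(v)}T\,\de v\ \longrightarrow\ D
$$
in probability: the first summand has second moment at most $\sup\sigma^2/T$, and Lemma \ref{loc} applies to the second. Therefore $\sup_x|V_T(x)|\ge\frac12|V_T(b)-V_T(a)|$ tends to infinity in probability.
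\end{proof}

The hypothesis cannot be weakened. If $S_1=S_0$ almost everywhere, then by \eqref{occ} a solution of \eqref{sde} with drift $S_1$ is also a solution with drift $S_0$.

\section*{References}
{\leftskip5mm

\back A\"{\i}d\'ekon, E., Hu, Y., Shi, Z. (2020). An infinite-dimensional representation of the Ray--Knight theorems, arXiv:2012.01761.

\back Cattaneo, M.D., Masini, R.P., Underwood, W.G. (2022). Yurinskii's coupling for martingales, arXiv:2210.00362.

\back Dudley, R.M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, {\it Journal of Functional Analysis}, {\bf 1}, 290--330.

\back Eldan, R., Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates, in {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics {\bf 2116}, Springer, 107--122. Numbering as in arXiv:1306.3696.

\back Koul, H.L., Stute, W. (1999). Nonparametric model checks for time series, {\it The Annals of Statistics}, {\bf 27}, 204--236.

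\back Kutoyants, Y.A. (2010). On the goodness-of-fit testing for ergodic diffusion processes, {\it Journal of Nonparametric Statistics}, {\bf 22}, 529--543.

\back Mourrat, J.-C. (2013). On the rate of convergence in the martingale central limit theorem, {\it Bernoulli}, {\bf 19}, 633--645.

\back Negri, I., Nishiyama, Y. (2009). Goodness of fit test for ergodic diffusion processes, {\it Annals of the Institute of Statistical Mathematics}, {\bf 61}, 919--928. Numbering as in arXiv:math/0701022.

\back Nishiyama, Y. (1999). A maximal inequality for continuous martingales and M-estimation in a Gaussian white noise model, {\it The Annals of Statistics}, {\bf 27}, 675--696.

\back Revuz, D., Yor, M. (1999). {\it Continuous Martingales and Brownian Motion}, 3rd ed., Springer, Berlin.

\back Rogers, L.C.G., Williams, D. (2000). {\it Diffusions, Markov Processes and Martingales}, Vol. 2, Cambridge University Press.

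\back Tsukuda, K., Nishiyama, Y. (2020). Weak convergence of marked empirical processes in a Hilbert space and its applications, {\it Electronic Journal of Statistics}, {\bf 14}, 3914--3938.

\back Van der Vaart, A.W., Van Zanten, H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions, {\it The Annals of Probability}, {\bf 33}, 1422--1451.

\back Van Zanten, H. (2003). On empirical processes for ergodic diffusions and rates of convergence of M-estimators, {\it Scandinavian Journal of Statistics}, {\bf 30}, 443--458.

}

\end{document}
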